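\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,bm,enumerate}
\usepackage[hidelinks]{hyperref}
\def\Re{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\K{\mathcal{K}}
\def\Q{\mathcal{Q}}
\def\G{\mathcal{G}}
\renewcommand{\S}{\mathcal{S}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\title{On the Limits of Semidefinite Relaxations for Sparse Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Semidefinite Relaxations for Sparse CCA}
\institute{}
\maketitle

\begin{abstract}
Sparse Canonical Correlation Analysis (SCCA) selects $s_1$ and $s_2$ variables from two groups to maximize their canonical correlation. Li, Dey, and Xie formulated it as a mixed-integer semidefinite program. This paper studies how far such formulations can be strengthened. We allow every semidefinite relaxation whose constraints depend on the two within-group covariance matrices, of ranks $r_1$ and $r_2$, but not on the cross-covariance. Suppose that $r_i/2\le s_i<r_i$, let $d_i=r_i-s_i+1$, and let the size $R$ of the relaxation range from linear in the number of variables to nearly exponential in $\min\{d_1,d_2\}$. Up to factors polylogarithmic in the number of variables, we prove that (i) the best worst-case multiplicative gap is $\sqrt{d_1d_2}/\log R$; (ii) if the exact convex hull of each group, in arbitrary lifted variables, is added for free, the best worst-case gap is $\sqrt{\min\{d_1,d_2\}/\log R}$; and (iii) both lower bounds survive branching on the support variables with $R$ leaves. No complexity assumption is used.
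\end{abstract}

\section{Introduction}
Canonical Correlation Analysis (CCA) looks for the most correlated linear combinations of two groups of variables. Its sparse version limits the number of variables in each combination. Following Li, Dey, and Xie \cite{LDX}, we consider
\begin{equation}\label{scca}
v^*:=\max\left\{\bm x^\top\bm A\bm y:\ \bm x\in\X,\ \bm y\in\Y\right\},\tag{SCCA}
\end{equation}
where
\begin{align*}
\X&:=\{\bm x\in\Re^n:\bm x^\top\bm B\bm x\le1,\ \|\bm x\|_0\le s_1\},\\
\Y&:=\{\bm y\in\Re^m:\bm y^\top\bm C\bm y\le1,\ \|\bm y\|_0\le s_2\}.
\end{align*}
Here $s_1,s_2$ are positive integers, and the covariance matrices $\bm B,\bm C$ have ranks $r_1,r_2\ge1$. The cross-covariance $\bm A$ is \emph{admissible}, meaning that $\left(\begin{smallmatrix}\bm B&\bm A\\\bm A^\top&\bm C\end{smallmatrix}\right)\succeq0$. We call $\X$ and $\Y$ the two \emph{sides} of the problem.

The work \cite{LDX} derives a mixed-integer semidefinite program (MISDP) for \ref{scca} and solves it by branch-and-cut. Its authors suggest that a weak relaxation may explain their large search trees. They also identify two special cases. A sparsity constraint is redundant when $s_i\ge r_i$. When $\bm A$ has rank one, the sides separate, and strong formulations from sparse regression apply to each.

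This raises two questions. How strong can a semidefinite programming (SDP) relaxation of a given size be? And how much is gained, beyond the two special cases, by convexifying each side perfectly? Our answers are in terms of
\[d_i:=\max\{r_i-s_i,0\}+1,\qquad i=1,2.\]

\subsection{Main contributions}
Throughout, a relaxation may depend arbitrarily on $(\bm B,\bm C,s_1,s_2)$, while $\bm A$ enters through the objective. Its \emph{gap} is the supremum of the ratio of its value to $v^*$ over admissible $\bm A\ne\bm0$.
\begin{enumerate}[(i)]
\item Section~\ref{sec:model} shows that the continuous relaxation in \cite{LDX} always returns the value of ordinary CCA. It then defines SDP relaxations and \emph{hull-augmented} relaxations. The latter may also use the exact convex hull of each side, in any lifted variables, at no cost in size.
\item Section~\ref{sec:upper} shows that there is always an SDP relaxation of linear size with gap at most $\sqrt{d_1d_2}$. The basic hull-augmented relaxation overestimates $v^*$ by a factor of at most
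\[\sqrt{\min\{\rank(\bm A),d_1,d_2\}},\]
which is sharp whenever the minimum is the order of a Hadamard matrix. This factor equals one exactly in the two special cases of \cite{LDX}. We also give trade-offs between size and gap.
\item Section~\ref{sec:lower} contains our main result: unconditional lower bounds for both classes. They hold even after branching on the support variables with a tree chosen in view of $\bm A$. When $r_i/2\le s_i<r_i$, they match the trade-offs up to polylogarithmic factors.
\end{enumerate}
For example, let $n=m=r_1=r_2$ and $s_1=s_2=n/2$. At polynomial size, the best worst-case gap is $n^{1-o(1)}$. With perfect convexification of both sides it is still $n^{1/2-o(1)}$. In either class, a constant gap requires size $2^{\Omega(n)}$ or $2^{\Omega(n)}$ leaves.

\subsection{Relevant literature}
\textit{SCCA and its relaxations.} Computational barriers for SCCA have been studied in statistical models, through planted clique reductions \cite{GMZ} and low-degree polynomials \cite{LM}. Strong relaxations for a single sparse vector include rank-one convexifications \cite{AG}, the convex hull descriptions of \cite{WAGK}, and the SDP of \cite{CL}. Imposing any of them on each side is dominated by a hull-augmented relaxation. We know of no earlier gap lower bound for arbitrary covariance-dependent SDP relaxations of \ref{scca}.

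\noindent\textit{Approximation of convex bodies.} Our upper bounds adapt John's theorem, in the design form of Kiefer and Wolfowitz \cite{KW}, and Barvinok's tensor-power argument \cite{Bar}. The square root of the rank and the Hadamard example are classical for factorization norms \cite{LMSS}; see \cite{BLN} for their use in optimization. What we add is the dependence on $r_i-s_i+1$. Litvak, Rudelson, and Tomczak-Jaegermann \cite{LRT} showed that Barvinok's trade-off is nearly optimal for linear lifts. Their bodies are random polytopes with more vertices than the size of the lift, whereas ours are described by two covariance matrices.

\noindent\textit{Connections to and differences with SDP size lower bounds.} Lee, Raghavendra, and Steurer \cite{LRS} proved superpolynomial bounds by approximating semidefinite factorizations with low-degree squares. Exponential bounds were recently obtained for matching \cite{OAI}, for constraint satisfaction \cite{KL}, and through bounded independence \cite{BI}. Our Proposition~\ref{prop:pos} belongs to this line of work, and we claim no priority for the principle that bounded independence defeats small SDPs. We prove the quantitative form that we need.

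The new steps are the following. First, we realize a hard set of sign vectors by one ellipsoid and one cardinality constraint, with a constant number of variables per sign. Second, we build a test function with uniform marginals on both sides. This lets us handle hull-augmented relaxations, to which a size bound alone does not apply, since their hull constraints have unrestricted size.

\noindent\textbf{Notations:} We write $[n]:=\{1,\dots,n\}$ and let $\S^n_+$ be the cone of $n\times n$ positive semidefinite matrices. Logarithms are in base two. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. We use $\dagger$ for the pseudo-inverse, $\circ$ for the entrywise product, and $\bm w^S:=\prod_{j\in S}w_j$. A random sign vector $\bm c$ is \emph{$q$-wise independent} if $\E\,\bm c^S=0$ whenever $1\le|S|\le q$. An array $M(a,\omega)$ has \emph{psd rank} at most $R$ if $M(a,\omega)=\tr(\bm U_a\bm L_\omega)$ with $\bm U_a,\bm L_\omega\in\S^R_+$.

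\section{Semidefinite relaxations of SCCA}\label{sec:model}
This section evaluates the existing relaxation and defines the classes in which we look for better ones.

\subsection{The continuous relaxation of the MISDP}
With $\bm X=\left(\begin{smallmatrix}\bm X_1&\bm W\\\bm W^\top&\bm X_2\end{smallmatrix}\right)$, the SDP for ordinary CCA is
\begin{equation}\label{eq:cca}
\max_{\bm X\succeq0}\{\langle\bm A,\bm W\rangle:\tr(\bm B\bm X_1)\le1,\ \tr(\bm C\bm X_2)\le1\}.
\end{equation}
By \cite[Proposition 1]{LDX}, it has a rank-one optimal solution generated by $\bm x=\sqrt{\bm B^\dagger}\bm u_1$ and $\bm y=\sqrt{\bm C^\dagger}\bm u_2$, for some unit vectors $\bm u_1,\bm u_2$. The MISDP of \cite{LDX} adds binary variables $\bm z$ with
\[X_{jj}\le M_{jj}z_j\ \ \forall j\in[n+m],\qquad \sum_{j\le n}z_j\le s_1,\qquad\sum_{j>n}z_j\le s_2.\]
Its constants satisfy $M_{jj}\ge\|\bm B^\dagger\|$ for $j\le n$ and $M_{jj}\ge\|\bm C^\dagger\|$ for $j>n$.

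\begin{proposition}\label{prop:cca}
On every instance, the continuous relaxation of this MISDP has the same value as \eqref{eq:cca}. Its gap is unbounded already for $n=m=2$.
\end{proposition}
\noindent\textit{Proof.} Take the rank-one solution above and set $z_j=X_{jj}/M_{jj}$. On each side these numbers sum to at most one, so the solution is feasible.

Next, let $s_1=s_2=1$, $\bm B=\bm C=\left(\begin{smallmatrix}1&1-\epsilon\\1-\epsilon&1\end{smallmatrix}\right)$, and $\bm A=\frac\epsilon2\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with $0<\epsilon<1$. Then \eqref{eq:cca} has value $1$, while $v^*=\epsilon/2$. \qed

\subsection{Two classes of relaxations}
A set has \emph{size} $R$ if it is a projection of a set defined by linear equations and one linear matrix inequality of order $R$. Several inequalities count as one block-diagonal inequality. Let $\bm z(\bm x,\bm y)\in\{0,1\}^{n+m}$ indicate the support of $(\bm x,\bm y)$.

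\begin{definition}
Fix $(\bm B,\bm C,s_1,s_2)$.
\begin{enumerate}[(i)]
\item An \emph{SDP relaxation} of size $R$ is a set $\Q$ of size $R$, in variables $(\bm W,\bm z)$, that contains $(\bm x\bm y^\top,\bm z(\bm x,\bm y))$ for all $\bm x\in\X$, $\bm y\in\Y$.
\item A \emph{hull-augmented relaxation} of size $R$ uses arbitrary maps $\phi_1,\phi_2$ from $\X,\Y$ to finite-dimensional spaces. It consists of a set $\Q$ of size $R$, in variables $(\bm W,\bm z,\bm f_1,\bm f_2)$, that contains all points $(\bm x\bm y^\top,\bm z(\bm x,\bm y),\phi_1(\bm x),\phi_2(\bm y))$, together with the constraints
\[\bm f_1\in\conv\phi_1(\X),\qquad\bm f_2\in\conv\phi_2(\Y).\]
\end{enumerate}
In both cases, the value is the supremum of $\langle\bm A,\bm W\rangle$.
\end{definition}

For instance, $\phi_1(\bm x)$ may list $\bm x\bm x^\top$, the support of $\bm x$, and any higher moments. Some restriction on the use of $\bm A$ is necessary, since the single constraint $\langle\bm A,\bm W\rangle\le v^*$ would otherwise be exact.

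A \emph{tree} branches on $z_j=0$ versus $z_j=1$ at each internal node, and it may depend on $\bm A$. Its \emph{bound} is the largest value of the relaxation at a leaf, under the fixings of that leaf. Benders cuts derived from the SDP, as in \cite{LDX}, are implied by it and cannot improve this bound.

\section{Upper bounds on the gap}\label{sec:upper}
This section shows what the two classes can achieve. The results concern existence; we do not claim that the relaxations can be constructed in polynomial time.

Write $\bm B=\bm B_0^\top\bm B_0$ and $\bm C=\bm C_0^\top\bm C_0$ with factors of full row rank. Every admissible $\bm A$ has the form $\bm B_0^\top\bm A_0\bm C_0$. With $\K_1:=\bm B_0\X$ and $\K_2:=\bm C_0\Y$,
\[v^*=\max\{|\bm p_1^\top\bm A_0\bm p_2|:\bm p_1\in\K_1,\ \bm p_2\in\K_2\}.\]
The set $\K_1$ is the union of the unit balls of the subspaces spanned by $\min\{s_1,r_1\}$ independent columns of $\bm B_0$. We call these \emph{support subspaces}, and likewise for $\K_2$.

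\begin{lemma}[\cite{KW}]\label{lem:design}
For every nonempty compact $\mathcal U\subseteq\S_+^N$ there is $\bar{\bm U}\in\conv\mathcal U$ such that each $\bm U\in\mathcal U$ has its range in that of $\bar{\bm U}$ and satisfies $\tr(\bar{\bm U}^\dagger\bm U)\le N$.
\end{lemma}
\noindent\textit{Proof.} Restrict to the sum of the ranges and maximize $\log\det$ over $\conv\mathcal U$. At the maximizer, the derivative in direction $\bm U-\bar{\bm U}$ is nonpositive. \qed

\begin{lemma}\label{lem:ell}
For $i=1,2$ there is $\bm\Sigma_i\succ0$ such that
\[\bm p^\top\bm\Sigma_i^{-1}\bm p\le d_i\ \ \forall\bm p\in\K_i,\qquad\bm g^\top\bm\Sigma_i\bm g\le\max_{\bm p\in\K_i}(\bm g^\top\bm p)^2\ \ \forall\bm g\in\Re^{r_i}.\]
\end{lemma}
\noindent\textit{Proof.} We may assume $s_i\le r_i$. Apply Lemma~\ref{lem:design} to the orthogonal projections onto the support subspaces, and call the result $\bm\Sigma_i$. It is a nonsingular average of these projections. This gives the second inequality and $\bm\Sigma_i^{-1}\succeq\bm I$.

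Let $\bm p$ be a unit vector in the range of one such projection $\bm P$. Completing it to an orthonormal basis of that range gives
$\bm p^\top\bm\Sigma_i^{-1}\bm p+(s_i-1)\le\tr(\bm\Sigma_i^{-1}\bm P)\le r_i$. \qed

\subsection{SDP relaxations}
Replacing the covariance matrices in \eqref{eq:cca} already makes the gap independent of their conditioning.

\begin{theorem}\label{thm:up1}
For every $(\bm B,\bm C,s_1,s_2)$, the following results hold.
\begin{enumerate}[(i)]
\item There is an SDP relaxation of size $n+m+2$ with gap at most $\sqrt{d_1d_2}$; and
\item For each integer $1\le t\le\min\{d_1,d_2\}$, there is an SDP relaxation of size $O\big((n+m)(2e\sqrt{d_1d_2}/t)^{4t}\big)$ with gap at most $49\sqrt{d_1d_2}/t$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix A.1. \qed

\subsection{Hull-augmented relaxations}
Consider linear functionals $\tilde\E$ on polynomials in $(\bm x,\bm y)$ of degree at most $2t$, with $\tilde\E1=1$ and $\tilde\E f^2\ge0$ whenever $\deg f\le t$. Require that, on polynomials in $\bm x$ alone, $\tilde\E$ is the expectation under a finitely supported distribution on $\X$. Require the same for $\bm y$ and $\Y$. With $\bm W=\tilde\E\,\bm x\bm y^\top$, this is a hull-augmented relaxation of size $\binom{n+m+t}{t}$. Let $v_t$ be its value.

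For $t=1$ the first moments may be set to zero by symmetry, so
\[v_1=\sup\{\langle\bm A,\bm W\rangle:\bm X\succeq0,\ \bm X_1\in\conv\{\bm x\bm x^\top\}_{\bm x\in\X},\ \bm X_2\in\conv\{\bm y\bm y^\top\}_{\bm y\in\Y}\}.\]
No collection of valid inequalities that each involve one side can strengthen \eqref{eq:cca} beyond $v_1$.

\begin{theorem}\label{thm:up2}
Let $d:=\min\{d_1,d_2\}$. The following results hold.
\begin{enumerate}[(i)]
\item Every instance satisfies $v_1\le\sqrt{\min\{\rank(\bm A),d\}}\;v^*$;
\item Fix the dimensions, ranks, and sparsity levels, and let $\delta\le d$ be the order of a Hadamard matrix. The supremum of $v_1/v^*$ over instances with $\rank(\bm A)=\delta$ equals $\sqrt\delta$; and
\item If $t\le d$ is a power of two, every instance satisfies $v_t\le7\sqrt{d/t}\;v^*$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix A.2. \qed

Thus $v_1=v^*$ in both special cases of \cite{LDX}. Exactness already fails at $\rank(\bm A)=2$ and $s_i=r_i-1$, where the ratio can approach $\sqrt2$.

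\section{Lower bounds on the gap}\label{sec:lower}
Theorem~\ref{thm:up2}(ii) concerns one relaxation, which inequalities linking the two sides might repair. This section treats all relaxations of a given size.

\subsection{Main result}
\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $s_1<r_1\le n$ and $s_2<r_2\le m$. Put $\nu_i:=\min\{s_i,r_i-s_i\}$ and $\nu:=\min\{\nu_1,\nu_2\}$. Let $k$ be an integer such that
\[\log(\nu_1+\nu_2)\le k\le\nu,\qquad k\ell^4\le c_0\nu,\qquad\text{where }\ell:=\Big\lceil\log\frac{\nu_1+\nu_2}{k}\Big\rceil.\]
For each part below, there are $\bm B\in\S^n_+$ and $\bm C\in\S^m_+$ of ranks $r_1,r_2$, and a distribution on admissible matrices $\bm A$, for which the statement holds.
\begin{enumerate}[(i)]
\item For every SDP relaxation of size at most $2^k$, with probability at least $1-2^{-k}$, every tree with at most $2^k$ leaves has bound greater than
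\[c_0\frac{\sqrt{\nu_1\nu_2}}{k\ell^4}\;v^*.\]
Here $\rank(\bm A)\le1$.
\item For every hull-augmented relaxation of size at most $2^k$, with probability at least $1-2^{-k}$, every tree with at most $2^k$ leaves has bound greater than
\[c_0\sqrt{\frac{\nu}{k\ell^5}}\;v^*.\]
\end{enumerate}
The nonzero eigenvalues of $\bm B$ and $\bm C$ lie between $(n+m)^{-O(1)}$ and $(n+m)^{O(1)}$.
\end{theorem}

The proof only requires $\Q$ to contain the points generated by vectors $\bm x,\bm y$ in the ranges of $\bm B,\bm C$. These satisfy the big-$M$ constraints of \cite{LDX}. Hence the theorem covers that MISDP even when the covariance matrices are singular.

\begin{corollary}\label{cor:tight}
Suppose that $r_i/2\le s_i<r_i$ for $i=1,2$, and that the integer $k$ satisfies
\[\log(n+m+2)\le k\le c_1\min\{d_1,d_2\}/\log^4(n+m)\]
for a small absolute constant $c_1>0$. In the worst case over $\bm B,\bm C$, and up to factors polylogarithmic in $n+m$, the best gap at size $2^k$ is $\sqrt{d_1d_2}/k$ for SDP relaxations and $\sqrt{\min\{d_1,d_2\}/k}$ for hull-augmented relaxations.
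\end{corollary}
\noindent\textit{Proof.} Here $\nu_i=d_i-1$, so Theorem~\ref{thm:main} gives the lower bounds. For the upper bounds, use Theorems~\ref{thm:up1}(ii) and~\ref{thm:up2}(iii) with the largest power of two $t$ below a small constant times $k/\log(n+m)$. If there is no such $t$, use Part (i) of those theorems. \qed

When $\nu_1=\nu_2$, taking $k$ to be a small constant times $\nu$ makes $\ell$ constant. Any fixed gap therefore requires size $2^{\Omega(\nu)}$ or $2^{\Omega(\nu)}$ leaves. When $s_i$ is much smaller than $r_i$, Theorem~\ref{thm:main} still applies but need not match the upper bounds. We leave the best gap in that regime open.

\subsection{Three ingredients}
The plan is to make each side encode a small set of sign vectors with bounded independence. Because the set is small, a random objective has a small optimum. Because of the independence, a small relaxation behaves as if almost all sign vectors were available.

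The first ingredient encodes a set of sign vectors by a covariance matrix.

\begin{proposition}\label{prop:embed}
Let $3N\le s_1$, $s_1+3N\le r_1\le n$, and $\Lambda\ge\max\{n,100\}$. Let $\mathcal F=\{\bm b\in\{\pm1\}^N:\bm E\bm b=\bm e\}$ be nonempty, defined by at most $N$ equations with integer data of magnitude at most $\Lambda$. Then there are $\bm B\in\S_+^n$ of rank $r_1$, with nonzero eigenvalues between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$, and $\bm\Pi\in\Re^{N\times n}$ vanishing on $\ker\bm B$, such that:
\begin{enumerate}[(i)]
\item For each $\bm b\in\mathcal F$, some $\bm x^{\bm b}\in\X$ in the range of $\bm B$ satisfies $\|\bm\Pi\bm x^{\bm b}-\bm b\|\le1/\Lambda$. Whether a given entry of $\bm x^{\bm b}$ is zero depends on at most one entry of $\bm b$; and
\item For each $\bm x\in\X$, there are $\bm b\in\mathcal F$ and $|\theta|\le3$ with $\|\bm\Pi\bm x-\theta\bm b\|\le1/\Lambda$.
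\end{enumerate}
\end{proposition}
\noindent\textit{Proof.} See Appendix A.3. \qed

The second is an expanding system of parities, a standard tool in proof complexity (see, e.g., \cite{Sch}).

\begin{lemma}\label{lem:exp}
Let $\rho,K,\ell$ be positive integers with $6\rho\le2^\ell K$. There are sets $T_1,\dots,T_\rho\subseteq[128K\ell]$ of size $4\ell$ such that $|\partial J|\ge|J|$ for all $J\subseteq[\rho]$ with $|J|\le K$. Here $\partial J$ is the symmetric difference of the sets $T_j$, $j\in J$.
\end{lemma}
\noindent\textit{Proof.} Split the ground set into $4\ell$ blocks of size $32K$. Let each $T_j$ pick one uniform element from each block, independently. Fix $J$ with $|J|=t\le K$. Given the earlier picks for $J$, each of its $4\ell t$ picks is a repeat with probability at most $t/(32K)$.

Fewer than $\ell t$ repeats imply $|\partial J|\ge2\ell t$. So $J$ fails with probability at most $2^{4\ell t}(t/(32K))^{\ell t}\le(t/K)^t2^{-\ell t}$. There are at most $(e\rho/t)^t$ such sets, and $\sum_{t\ge1}(e/6)^t<1$. \qed

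The third is a test function that is almost nonnegative on arrays of small psd rank. It is a truncated likelihood ratio, as in pseudo-calibration \cite{BHK}.

\begin{proposition}\label{prop:pos}
Let $\rho,q,\ell$ be positive integers with $\ell\ge3$ and $e\rho\le2^\ell q$, and put $\beta:=1/(56\sqrt\ell)$. For any distribution $\mu$ on $\{\pm1\}^\rho$, define
\[D(\bm w):=\sum_{|S|\le2q}\beta^{|S|}\,\big(\E_{\bm u\sim\mu}\bm u^S\big)\,\bm w^S.\]
Let $\bm c=\bm c(\omega)\in\{\pm1\}^\rho$ be $4q$-wise independent on a finite probability space. Let $\bm a\in\{\pm1\}^\rho$ be uniform and independent of $\omega$. If $M(\bm a,\omega)$ has psd rank at most $R\le2^q$, then
\[\E\,[D(\bm a\circ\bm c)M(\bm a,\omega)]\ge-3R^{3/2}2^{-q/2}\max M.\]
\end{proposition}
\noindent\textit{Proof.} See Appendix A.4. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We prove both parts together. Since $k\le c_0\nu$, a small $c_0$ makes $\ell$ as large as we need. Set
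\[q:=14k\ell,\qquad K:=60k\ell,\qquad h:=128K\ell,\qquad\beta:=1/(56\sqrt\ell).\]

\noindent\textbf{Step 1: the instance.} We choose a matrix $\bm H\in\{\pm1\}^{\rho_1\times\rho_2}$ and a distribution $\mu$ on $\{\pm1\}^{\rho_1}\times\{\pm1\}^{\rho_2}$.
\begin{itemize}
\item In Part (i), $\rho_i$ is the largest power of two not exceeding $\nu_i/(6\ell)$. The matrix $\bm H$ is all ones, and $\mu$ is the point mass at the all-ones vector.
\item In Part (ii), $\rho_1=\rho_2$ is the largest power of two not exceeding $\nu/(6\ell)$. The matrix $\bm H$ is Hadamard, and $\mu$ is the law of $(\sign\bm\gamma,\sign\bm H^\top\bm\gamma)$ for a standard Gaussian vector $\bm\gamma$. \emph{Both marginals of $\mu$ are uniform.}
\end{itemize}
Put $\rho:=\rho_1+\rho_2$, $g(\bm w):=\bm w_1^\top\bm H\bm w_2$, and $\Theta:=\|\bm H\|\sqrt{\rho_1\rho_2}$. Then $|g|\le\Theta$ on sign vectors, and
\begin{equation}\label{eq:mu}
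\E_\mu g\ge\Theta/2.
\end{equation}
Indeed, $\E_\mu g=\Theta$ in Part (i). In Part (ii), Grothendieck's arcsine identity gives $\E_\mu g=\frac2\pi\rho_1^2\arcsin(\rho_1^{-1/2})\ge\frac2\pi\Theta$.

On side $i$, take sets $T_1,\dots,T_{\rho_i}\subseteq[h]$ from Lemma~\ref{lem:exp}. Introduce \emph{seed} bits $\sigma_i\in\{0,1\}^h$ and further bits $b_{j,l}$, subject to
\[\sum_{u\in T_j}\sigma_{i,u}=\sum_{l=0}^{\ell-1}2^lb_{j,l},\qquad j\in[\rho_i].\]
As $4\ell<2^\ell$, each seed vector has exactly one extension. Its \emph{output} is the sign vector $\bar{\bm c}_i(\sigma_i):=((-1)^{b_{j,0}})_j$, which records the parities of the sets $T_j$.

There are $h+\ell\rho_i\le\nu_i/3$ bits. Rewrite the equations in terms of signs and apply Proposition~\ref{prop:embed} to each side, with $\Lambda=100(n+m)$. This gives $\bm B,\bm C$ and feasible vectors $\bm x^{\sigma_1},\bm y^{\sigma_2}$. Let $\bm\Pi_1,\bm\Pi_2$ consist of the output rows of the two maps.

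For a uniform $\bm a=(\bm a_1,\bm a_2)\in\{\pm1\}^\rho$, define
\[\bm H_{\bm a}:=\Diag(\bm a_1)\bm H\Diag(\bm a_2),\qquad\bm A:=\bm\Pi_1^\top\bm H_{\bm a}\bm\Pi_2.\]
The maps vanish on the kernels of $\bm B,\bm C$, so a small positive multiple of $\bm A$ is admissible. Ratios do not depend on this multiple, and we omit it.

\medskip\noindent\textbf{Step 2: the optimum is small.} By Proposition~\ref{prop:embed}(ii),
\[v^*\le9\max_{\sigma_1,\sigma_2}|\bar{\bm c}_1^\top\bm H_{\bm a}\bar{\bm c}_2|+\|\bm H\|,\qquad\text{where }\|\bm H\|\le\sqrt{\rho_1\rho_2}.\]
In Part (i), Hoeffding's inequality gives $\Pr(|\bm a_i^\top\bar{\bm c}_i|>2\sqrt{\rho_ih})\le2e^{-2h}$ for each of the $2^h$ seed vectors on side $i$. In Part (ii), condition on $\bm a_2$ and use $\|\bm H(\bm a_2\circ\bar{\bm c}_2)\|=\rho_1$. This gives $\Pr(|\bar{\bm c}_1^\top\bm H_{\bm a}\bar{\bm c}_2|>3\rho_1\sqrt h)\le2e^{-9h/2}$ for each of the $4^h$ pairs. Hence, with probability at least $1-2^{-h}$,
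\[v^*\le37h\sqrt{\rho_1\rho_2}\ \text{ in Part (i)},\qquad v^*\le28\rho_1\sqrt h\ \text{ in Part (ii)}.\]

Set $\alpha:=\beta^2\Theta/8$. The ratio of $\alpha$ to these bounds is $\Omega(\sqrt{\nu_1\nu_2}/(k\ell^4))$ and $\Omega(\sqrt{\nu/(k\ell^5)})$, respectively. Fix a relaxation of size at most $2^k$. Let $\G_0$ be the set of $\bm a$ for which some tree with at most $2^k$ leaves has bound at most $\alpha$. It remains to prove that $\Pr(\G_0)\le2^{-k-1}$.

\medskip\noindent\textbf{Step 3: some leaf fixes few seeds.} Each entry of $\bm z(\bm x^{\sigma_1},\bm y^{\sigma_2})$ depends only on one \emph{group} of seeds, namely a single seed or a set $T_j$. For $\bm a\in\G_0$, walk down its tree while maintaining a partial assignment of the seeds.

If the branching variable is constant over all completions, follow its value. Otherwise, move to a child with at most half of the current leaves, and fix the remaining seeds of the group to force that value. The second case occurs at most $k$ times. We reach a leaf whose fixings hold for every completion of an assignment to at most $4k\ell$ seeds.

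There are at most $\nu_1+\nu_2\le k2^\ell$ groups, each with at most $2^{4\ell}$ assignments. The final partial assignment is determined by a set of at most $k$ of these $k2^{5\ell}$ choices. So it has at most $(e2^{5\ell})^k\le2^{6k\ell}$ possible values. One value is shared by a set $\G\subseteq\G_0$ with
\begin{equation}\label{eq:pigeon}
\Pr(\G)\ge2^{-6k\ell}\Pr(\G_0).
\end{equation}
Let $\Omega_1\times\Omega_2$ be its set of completions.

\medskip\noindent\textbf{Step 4: a dual certificate.} Let $\bm L(\bm\xi)\succeq0$ be the matrix inequality in the lifted description of $\Q$. For each $\sigma\in\Omega_1\times\Omega_2$, fix a lift $\bm\xi^\sigma$ of the corresponding point of $\Q$, independently of $\bm a$. Let $\mathcal A$ be the affine hull of these lifts and $\bar{\bm\xi}$ their average. Let $\mathcal P$ be the polyhedron of points in $\mathcal A$ with
\[\bm f_1\in\conv\{\phi_1(\bm x^{\sigma_1})\}_{\sigma_1\in\Omega_1},\qquad\bm f_2\in\conv\{\phi_2(\bm y^{\sigma_2})\}_{\sigma_2\in\Omega_2}.\]
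In Part (i), take $\mathcal P=\mathcal A$.

For $\bm a\in\G$, every $\bm\xi\in\mathcal P$ with $\bm L(\bm\xi)\succeq0$ is feasible at the chosen leaf, so its objective value is at most $\alpha$. On $\mathcal A$, the range of $\bm L(\bm\xi)$ lies in that of $\bm L(\bar{\bm\xi})$. After restriction to this range, $\bar{\bm\xi}\in\mathcal P$ is a Slater point. Hence there is $\bm U_{\bm a}\succeq0$ such that
\[\alpha-\langle\bm A,\bm W\rangle-\tr(\bm U_{\bm a}\bm L(\bm\xi))\ge0\quad\text{on }\mathcal P.\]
By Farkas' lemma, this function is, on $\mathcal A$, a nonnegative constant plus a nonnegative combination of the inequalities defining $\mathcal P$. Each of those involves only one side. Evaluating at $\bm\xi^\sigma$ gives
\begin{equation}\label{eq:cert}
\alpha-(\bm x^{\sigma_1})^\top\bm A\bm y^{\sigma_2}-\psi_1(\bm a,\sigma_1)-\psi_2(\bm a,\sigma_2)=\tr(\bm U_{\bm a}\bm L(\bm\xi^\sigma)),
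\end{equation}
where $\psi_1,\psi_2\ge0$. In Part (i), they do not depend on $\sigma$.

\medskip\noindent\textbf{Step 5: restoring independence.} On side $i$, let $J_i$ be a largest set of at most $K$ outputs such that $\partial J_i$ contains only fixed seeds. Then $|J_i|\le|\partial J_i|\le4k\ell$. Suppose that $J\ne\emptyset$ is disjoint from $J_i$ and $|J|\le4q=K-4k\ell$. Then $\partial J$ contains a free seed, since otherwise $J\cup J_i$ would contradict maximality.

Draw $\sigma_i$ uniformly from $\Omega_i$. Obtain $\bm c_i$ from $\bar{\bm c}_i(\sigma_i)$ by replacing its entries in $J_i$ with fresh uniform signs. Do this independently on the two sides, and let $\omega$ collect the randomness. Then $\bm c=(\bm c_1,\bm c_2)$ is $4q$-wise independent.

Both $\|\bm\Pi_1\bm x^{\sigma_1}-\bm c_1\|$ and $\|\bm\Pi_2\bm y^{\sigma_2}-\bm c_2\|$ are at most $5\sqrt{k\ell}$. Since $\rho_i\ge\nu/(12\ell)$, the matrix $\bm\Delta:=(\bm\Pi_1\bm x^{\sigma_1})(\bm\Pi_2\bm y^{\sigma_2})^\top-\bm c_1\bm c_2^\top$ satisfies
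\[\|\bm H\|\,\|\bm\Delta\|_*\le15\Theta\sqrt{12k\ell^2/\nu}\le52\sqrt{c_0}\,\Theta/\ell\le\alpha.\]
Therefore $\alpha+\langle\bm H_{\bm a},\bm\Delta\rangle$ has psd rank at most $\rho+1$, because it equals
\[\frac12\tr\left[\begin{pmatrix}\|\bm H\|\bm I&\bm H_{\bm a}\\\bm H_{\bm a}^\top&\|\bm H\|\bm I\end{pmatrix}\begin{pmatrix}\sqrt{\bm\Delta\bm\Delta^\top}&\bm\Delta\\\bm\Delta^\top&\sqrt{\bm\Delta^\top\bm\Delta}\end{pmatrix}\right]+\big(\alpha-\|\bm H\|\|\bm\Delta\|_*\big).\]
Add this to \eqref{eq:cert}. The array
\[M(\bm a,\omega):=2\alpha-g(\bm a\circ\bm c)-\psi_1(\bm a,\sigma_1)-\psi_2(\bm a,\sigma_2),\qquad\bm a\in\G,\]
extended by zero for $\bm a\notin\G$, has psd rank at most $2^k+\rho+1\le2^{k+1}$. Its entries are at most $2\Theta$.

\medskip\noindent\textbf{Step 6: applying the test function.} Fix $\bm a\in\G$ and write $D=D(\bm a\circ\bm c)$. Bounded independence gives
\[\E_\omega D=1,\qquad\E_\omega[D\,g(\bm a\circ\bm c)]=\beta^2\E_\mu g.\]
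We claim that $\E_\omega[D\psi_i]\ge0$. This is immediate in Part (i). In Part (ii), average first over the randomness of the other side. This removes every monomial of $D$ that involves that side. The remaining nonconstant monomials have coefficient zero, since the marginals of $\mu$ are uniform. Thus $\E_\omega[D\psi_i]=\E_\omega\psi_i\ge0$, whatever the function $\psi_i$ is.

By \eqref{eq:mu} and Proposition~\ref{prop:pos},
\[-6\Theta\,2^{3(k+1)/2-q/2}\le\E[DM]\le\Pr(\G)\Big(2\alpha-\frac{\beta^2\Theta}2\Big)=-\Pr(\G)\frac{\beta^2\Theta}4.\]
Together with \eqref{eq:pigeon}, this yields
\[\Pr(\G_0)\le24\cdot56^2\,\ell\;2^{3(k+1)/2-k\ell}\le2^{-k-1}\]
for $\ell\ge30$. This completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{AG} Atamt\"urk, A., G\'omez, A.: Rank-one convexification for sparse regression. arXiv:1901.10334 (2019)
\bibitem{BHK} Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., Potechin, A.: A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM J. Comput. 48 (2019)
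\bibitem{Bar} Barvinok, A.: Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993 (2012)
\bibitem{Bha} Bhatia, R.: Matrix Analysis. Springer (1997)
\bibitem{BLN} Bhattiprolu, V., Lee, E., Naor, A.: A framework for quadratic form maximization over convex sets through nonconvex relaxations. In: STOC (2021)
\bibitem{BDP} Bri\"et, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. 153 (2015)
\bibitem{CL} Cifuentes, D., Li, Z.: Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215 (2026)
\bibitem{BI} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
\bibitem{GMZ} Gao, C., Ma, Z., Zhou, H.H.: Sparse CCA: adaptive estimation and computational barriers. Ann. Statist. 45 (2017)
\bibitem{KW} Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Canad. J. Math. 12 (1960)
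\bibitem{KL} Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
\bibitem{LM} Laha, N., Mukherjee, R.: On support recovery with sparse CCA: information theoretic and computational limits. arXiv:2108.06463 (2021)
\bibitem{LRS} Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: STOC (2015)
\bibitem{LDX} Li, Y., Dey, S.S., Xie, W.: On sparse canonical correlation analysis. arXiv:2401.00308 (2024)
\bibitem{LMSS} Linial, N., Mendelson, S., Schechtman, G., Shraibman, A.: Complexity measures of sign matrices. Combinatorica 27 (2007)
\bibitem{LRT} Litvak, A.E., Rudelson, M., Tomczak-Jaegermann, N.: On approximation by projections of polytopes with few facets. arXiv:1209.6281 (2012)
\bibitem{OD} O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
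\bibitem{OAI} OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
\bibitem{Sch} Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: FOCS (2008)
\bibitem{WAGK} Wei, L., Atamt\"urk, A., G\'omez, A., K\"u\c{c}\"ukyavuz, S.: On the convex hull of convex quadratic optimization problems with indicators. Math. Program. 204 (2024)
\end{thebibliography}

\section*{Appendix A: Proofs}
In A.1 and A.2 we put $\tau_i:=\sqrt{2ed_i/t}$. For $t\le d_i$, the symmetric $t$-tensors over a space of dimension at most $d_i$ have dimension at most $\binom{d_i+t}{t}\le\tau_i^{2t}$. We also fix the orthogonal projection $\bm P$ onto one support subspace of $\K_1$. Then $\bm P^\perp:=\bm I-\bm P$ has rank $d_1-1$.

\subsection*{A.1\ \ Proof of Theorem~\ref{thm:up1}}
\textbf{Part (i).} In \eqref{eq:cca}, replace $\bm B$ by $\bm B_0^\top\bm\Sigma_1^{-1}\bm B_0/d_1$ and $\bm C$ by $\bm C_0^\top\bm\Sigma_2^{-1}\bm C_0/d_2$, and leave $\bm z$ free. The first inequality of Lemma~\ref{lem:ell} shows that this is a relaxation. By the Cauchy--Schwarz inequality, its value is at most $\sqrt{d_1d_2}\,\|\bm\Sigma_1^{1/2}\bm A_0\bm\Sigma_2^{1/2}\|$. Applying the second inequality of the lemma twice gives
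\[\|\bm\Sigma_1^{1/2}\bm A_0\bm\Sigma_2^{1/2}\|\le\max_{\bm p\in\K_1}\|\bm\Sigma_2^{1/2}\bm A_0^\top\bm p\|\le v^*.\]

\noindent\textbf{Part (ii).} Apply Lemma~\ref{lem:design} to the matrices $\bm\xi\bm\xi^\top$, where $\bm\xi=(\bm P^\perp\bm p)^{\otimes t}$ and $\bm p\in\K_1$. Then $\bm\xi\bm\xi^\top\preceq\tau_1^{2t}\bar{\bm U}$. By Carath\'eodory's theorem, $\bar{\bm U}$ is a weighted average over at most $\tau_1^{4t}+1$ points $\bm p^j$. Testing with $\bm g^{\otimes t}$ gives
\[|\bm g^\top\bm P^\perp\bm p|\le\tau_1\max_j|\bm g^\top\bm P^\perp\bm p^j|.\]

List the range of $\bm P$ and one support subspace containing each $\bm p^j$. Let $\K_1'\subseteq\K_1$ be the union of their unit balls. For all $\bm g$ and all $\bm p\in\K_1$,
\[\bm g^\top\bm p\le\|\bm P\bm g\|+\tau_1\Big(\max_j|\bm g^\top\bm p^j|+\|\bm P\bm g\|\Big)\le3\tau_1\max_{\bm p'\in\K_1'}\bm g^\top\bm p'.\]
Thus $\K_1\subseteq3\tau_1\conv\K_1'$. Construct $\K_2'$ in the same way. The constraint
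\[\bm B_0\bm W\bm C_0^\top\in9\tau_1\tau_2\conv\{\bm p_1\bm p_2^\top:\bm p_i\in\K_i'\}\]
defines a relaxation with gap at most $9\tau_1\tau_2\le49\sqrt{d_1d_2}/t$.

The hull above is the convex hull of $O((\tau_1\tau_2)^{4t})$ nuclear-norm balls, one for each pair of listed subspaces. Each ball has a bounded SDP representation of order at most $n+m+1$. The standard disjunctive formulation has the claimed size. \qed

\subsection*{A.2\ \ Proof of Theorem~\ref{thm:up2}}
Write $\bm p_1=\bm B_0\bm x$ and $\bm p_2=\bm C_0\bm y$. Let $\bm\xi(\bm p_1),\bm\zeta(\bm p_2)\in\Re^N$ be polynomial maps of degree at most $t$, and let $\bm\Sigma\succ0$. The Cauchy--Schwarz inequality for $\tilde\E$ and the two hull constraints give
\begin{equation}\label{eq:cs}
(\tilde\E\,\bm\xi^\top\bm\zeta)^2\le\max_{\K_1}\bm\xi^\top\bm\Sigma^{-1}\bm\xi\;\cdot\;\max_{\K_2}\bm\zeta^\top\bm\Sigma\bm\zeta.
\end{equation}
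Apply Lemma~\ref{lem:design} to the matrices $\bm\xi\bm\xi^\top$, take $\bm\Sigma=\bar{\bm U}+\epsilon\bm I$, and let $\epsilon\to0$. This yields
\begin{equation}\label{eq:dim}
\tilde\E\,\bm\xi^\top\bm\zeta\le\sqrt N\max_{\K_1\times\K_2}|\bm\xi^\top\bm\zeta|.
\end{equation}

\noindent\textbf{Part (i).} A rank factorization of $\bm A_0$ and \eqref{eq:dim} give $v_1\le\sqrt{\rank(\bm A)}\,v^*$. Taking $\bm\xi=\bm p_1$, $\bm\zeta=\bm A_0\bm p_2$, and $\bm\Sigma=\bm\Sigma_1$ in \eqref{eq:cs} gives $v_1\le\sqrt{d_1}\,v^*$. The bound with $d_2$ is symmetric.

\medskip\noindent\textbf{Part (ii).} The case $\delta=1$ follows from Part (i). Otherwise $s_i+\delta-1\le r_i$. Let $\bm G$ be an $(s_1-1)\times\delta$ Cauchy matrix, so that all its square submatrices are nonsingular. Put $\bm D_\epsilon=\Diag(\epsilon,\epsilon^2,\dots,\epsilon^\delta)$. Denote the first $\delta$ entries of $\bm x$ by $\bm u$ and the next $s_1-1$ by $\bm w$. Define $\bm B$, of rank $r_1$, by
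\[\bm x^\top\bm B\bm x=\|\bm u\|^2+\lambda\|\bm w-\bm G\bm D_\epsilon\bm u\|^2+\sum_{j=s_1+\delta}^{r_1}x_j^2.\]

As $\lambda\to\infty$, every limit point of feasible pairs $(\bm u,\bm w)$ has $\|\bm u\|\le1$, $\bm w=\bm G\bm D_\epsilon\bm u$, and at most $s_1$ nonzeros. If $\bm u$ has $j\ge1$ nonzeros, then $\bm w$ has at least $j-1$ zeros. Hence $\bm D_\epsilon\bm u$ lies on one of finitely many lines that do not depend on $\epsilon$. On each line, $\|\bm u\|_1/\|\bm u\|\to1$ as $\epsilon\to0$. Choosing $\epsilon$ small and then $\lambda$ large makes $\sup_\X\|\bm u\|_1$ arbitrarily close to $1$.

Define $\bm C$ in the same way. Let $\bm A$ be zero except for a leading block $\theta\bm H$, where $\bm H$ is Hadamard of order $\delta$ and $\theta>0$ is small enough for admissibility. Then $v^*\le(1+o(1))\theta$.

The vectors $\bm x^i=(\bm e_i,\bm G\bm D_\epsilon\bm e_i,\bm0)$, where $\bm e_i$ is a coordinate vector, are feasible. So are their analogues $\bm y^j$. Take
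\[\bm X_1=\frac1\delta\sum_i\bm x^i(\bm x^i)^\top,\quad\bm X_2=\frac1\delta\sum_j\bm y^j(\bm y^j)^\top,\quad\bm W=\delta^{-3/2}\sum_{i,j}H_{ij}\bm x^i(\bm y^j)^\top.\]
Since $\bm H/\sqrt\delta$ is orthogonal, $\bm X\succeq0$. Its objective value is $\theta\sqrt\delta$.

\medskip\noindent\textbf{Part (iii).} Assume $d=d_1$. Split the objective as $b_0+b_1$, where $b_0=\bm p_1^\top\bm P\bm A_0\bm p_2$ and $b_1=\bm p_1^\top\bm P^\perp\bm A_0\bm p_2$. We have $\|\bm p_1\|\le1$ on $\K_1$ and $\|\bm P\bm A_0\bm p_2\|\le v^*$ on $\K_2$. So \eqref{eq:cs} with $\bm\Sigma=\bm I$ gives $\tilde\E b_0\le v^*$. Also $|b_1|\le2v^*$ on $\K_1\times\K_2$.

The power $b_1^t$ is an inner product of symmetric tensors in dimension at most $\tau_1^{2t}$. Repeated use of the Cauchy--Schwarz inequality, followed by \eqref{eq:dim}, gives $(\tilde\E b_1)^t\le\tilde\E b_1^t\le(2\tau_1v^*)^t$. Hence $v_t\le3\tau_1v^*\le7\sqrt{d/t}\,v^*$. \qed

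\subsection*{A.3\ \ Proof of Proposition~\ref{prop:embed}}
Write $s=s_1$. We split the variables into $s$ slots and want every sparse vector to use one variable per slot. A small random perturbation will penalize vectors that leave some slots empty in order to use two variables in others.

\medskip\noindent\textbf{The perturbation.} There is $\bm G\in\Re^{s\times N}$, with entries of magnitude at most $\Lambda$, such that
\begin{equation}\label{eq:G}
\|\lambda\bm1+\bm G_{Z,I}\bm\zeta\|\ge\Lambda^{-3}\|\bm\zeta\|_\infty
\end{equation}
for all $\lambda,\bm\zeta$ and all $I\subseteq[N]$, $Z\subseteq[s]$ with $|Z|\ge3|I|>0$.

To see this, take independent standard Gaussian entries. It suffices to treat $|I|=f$ and $|Z|=3f$. Consider the distance from one column of $\bm G_{Z,I}$ to the span of $\bm1$ and the other columns. It is at least the norm of a standard Gaussian vector in $\Re^{2f}$, so it is below $\Lambda^{-3}$ with probability at most $\Lambda^{-6f}$. The union bound gives $\sum_{f\ge1}f\Lambda^{4f}\Lambda^{-6f}<1/2$. The bound on the entries also fails with probability less than $1/2$.

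\medskip\noindent\textbf{The covariance matrix.} Each slot $j\le3N$ has two variables $x_j^+,x_j^-$ and represents sign number $\lceil j/3\rceil$. Put $w_j=x_j^++x_j^-$ and $u_j=x_j^+-x_j^-$ for these slots. Each slot $3N<j\le s$ has a single variable, denoted $w_j$. The slots occupy the first $s+3N$ coordinates of $\bm x$. Let $\bm x_{[r_1]}$ denote the first $r_1$ coordinates.

For $\eta>0$, define the following linear functions of $\bm x$:
\begin{gather*}
\bm\zeta=\bm\Pi\bm x:=(u_{3i})_{i\in[N]},\qquad\theta:=\bm1^\top(\bm w-\eta\bm G\bm\zeta)/s,\\
\bm\delta_1:=\bm w-\eta\bm G\bm\zeta-\theta\bm1,\qquad\bm\delta_2:=(u_j-\zeta_{\lceil j/3\rceil})_{j\le3N},\qquad\bm\delta_3:=\bm E\bm\zeta-\theta\bm e.
\end{gather*}
Set
\[\bm x^\top\bm B\bm x:=\frac{\|\bm x_{[r_1]}\|^2}{4s}+\eta^{-4}\|\bm\delta_1\|^2+\eta^{-1}\big(\|\bm\delta_2\|^2+\|\bm\delta_3\|^2\big).\]
Below, $O^*(\epsilon)$ denotes a quantity of norm at most $\Lambda^{O(1)}\epsilon$, with an absolute exponent that does not depend on $\eta$. We take $\eta=\Lambda^{-c}$ for a large absolute constant $c$. The claims about the rank, the kernel, and the eigenvalues are then immediate.

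\medskip\noindent\textbf{Part (i).} Given $\bm b\in\mathcal F$, use only $x_j^+$ in slot $j\le3N$ if $b_{\lceil j/3\rceil}=1$, and only $x_j^-$ otherwise. Set all variables outside the slots to zero. Then $\zeta_i=b_iw_{3i}$.

The linear system $\bm w=\bm1+\eta\bm G\bm\zeta$ has a solution $\bm w=\bm1+O^*(\eta)$, by the Neumann series. For this solution, $\theta=1$, $\bm\delta_1=\bm0$, $\bm\zeta=\bm b+O^*(\eta)$, and $\bm\delta_2,\bm\delta_3=O^*(\eta)$. Thus $\bm x^\top\bm B\bm x=1/4+O^*(\eta)\le1$. Each slot has exactly one nonzero, in the prescribed position.

\medskip\noindent\textbf{Part (ii).} Let $\bm x\in\X$. Then $\|\bm w\|^2\le8s$, $\bm\zeta=O^*(1)$, $\|\bm\delta_1\|\le\eta^2$, and $\|\bm\delta_2\|,\|\bm\delta_3\|\le\sqrt\eta$. In particular, $\bm w=\theta\bm1+O^*(\eta)$ and $|\theta|\le3$.

Let $Z$ be the set of slots with no nonzero, and let $F$ be the set of slots with two. The cardinality constraint gives $|F|\le|Z|$. Note that if $\bm\zeta=O^*(\sqrt\eta)$, the conclusion holds with multiplier zero.

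Suppose that $Z=\emptyset$. Then $F=\emptyset$ and $u_j=\pm w_j$ for all $j\le3N$. So $\bm\zeta=\theta\bm b+O^*(\eta)$ for a sign vector $\bm b$. If $\bm b\in\mathcal F$, we are done. Otherwise $\|\bm E\bm b-\bm e\|\ge1$, and the bound on $\bm\delta_3$ forces $\theta=O^*(\sqrt\eta)$. Hence $\bm\zeta=O^*(\sqrt\eta)$.

Suppose that $Z\ne\emptyset$. Some $w_j$ vanishes, so $\theta=O^*(\eta)$ and $\bm w=O^*(\eta)$. Let $I$ be the set of signs whose three slots all lie in $F$. Then $3|I|\le|Z|$. Each $i\notin I$ has a slot with $|u_j|=|w_j|$, so the bound on $\bm\delta_2$ gives $\zeta_i=O^*(\sqrt\eta)$. Restricting $\bm\delta_1/\eta$ to $Z$, we obtain
\[(\theta/\eta)\bm1+\bm G_{Z,I}\bm\zeta_I=O^*(\sqrt\eta).\]
By \eqref{eq:G}, also $\bm\zeta_I=O^*(\sqrt\eta)$. \qed

\subsection*{A.4\ \ Proof of Proposition~\ref{prop:pos}}
We first prove an inequality for one coordinate and then apply it to each coordinate in turn. We use three standard facts \cite{Bha}. The map $\bm Y\mapsto\bm Y^\gamma$ is operator monotone for $0\le\gamma\le1$. The function $\tr\bm Y^p$ is convex and monotone on positive semidefinite matrices for $p\ge1$. In an eigenbasis of $\bm Y$, the derivative of a matrix function acts entrywise by divided differences of the eigenvalues.

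\begin{lemma}\label{lem:two}
Let $1<p\le3/2$, $\kappa\ge1$, and $0<\kappa\beta\le\sqrt{p-1}/14$. For symmetric matrices with $\bm P\pm\bm Q\succeq0$, define $\bm V_0,\bm V_1$ by $\bm V_0\pm\bm V_1=(\bm P\pm\beta\bm Q)^{1/2}$. Then
\[\tr(\bm V_0^2+\kappa^2\bm V_1^2)^p\le\tfrac12\tr(\bm P+\bm Q)^p+\tfrac12\tr(\bm P-\bm Q)^p.\]
\end{lemma}
\noindent\textit{Proof.} By continuity, assume $\bm P\pm\bm Q\succ0$. Put $\bm P_u=\bm P+u\bm Q$, $\varphi(u)=\tr\bm P_u^p$, and
\[\delta:=\frac{\varphi(1)+\varphi(-1)}2-\varphi(0)=\frac12\int_{-1}^1(1-|u|)\varphi''(u)\,du.\]
The integral representation of $x^{p-1}$ gives, for a constant $c_p>0$,
\[\varphi''(u)=c_p\int_0^\infty\lambda^{p-1}\tr\big[(\bm P_u+\lambda\bm I)^{-1}\bm Q(\bm P_u+\lambda\bm I)^{-1}\bm Q\big]\,d\lambda.\]
As a function of $\bm P_u$, this is nonincreasing in the semidefinite order and homogeneous of degree $p-2$. For $|u|\le\beta$ and $|u'|\le1$, we have $\bm P_{u'}\preceq2\bm P\preceq4\bm P_u$. Hence $\varphi''(u')\ge\varphi''(u)/4$, and so $\varphi''(u)\le8\delta$ for $|u|\le\beta$.

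Let $\bm Z_u$ be the derivative of $\bm P_u^{1/2}$. In an eigenbasis of $\bm P_u$, with eigenvalues $\lambda_i$,
\[\tr(\bm P_u^{p-1}\bm Z_u^2)=\sum_{i,j}\frac{\lambda_i^{p-1}Q_{ij}^2}{(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2}\le\sum_{i,j}\max\{\lambda_i,\lambda_j\}^{p-2}Q_{ij}^2\le\frac{\varphi''(u)}{p-1}.\]
We have $\bm V_1=\frac12\int_{-\beta}^\beta\bm Z_u\,du$, and $\bm P^{p-1}\preceq2\bm P_u^{p-1}$ on this interval. Jensen's inequality now gives
\begin{equation}\label{eq:V1}
\tr(\bm P^{p-1}\bm V_1^2)\le\frac{16\beta^2\delta}{p-1}.
\end{equation}

Next, both $\bm V_0\pm\bm V_1$ lie between $\sqrt{1-\beta}\,\bm P^{1/2}$ and $\sqrt{1+\beta}\,\bm P^{1/2}$. Thus $\pm\bm V_1\preceq\beta\bm P^{1/2}$. For $|u|\le\kappa$, the matrix $\bm Y_u:=\bm V_0+u\bm V_1$ therefore satisfies $0\prec\bm Y_u\preceq2\bm P^{1/2}$. Put $\chi(u)=\tr\bm Y_u^{2p}$. In an eigenbasis of $\bm Y_u$, with eigenvalues $\gamma_i$,
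\begin{align*}
\chi''(u)&\le2p(2p-1)\sum_{i,j}\max\{\gamma_i,\gamma_j\}^{2p-2}(V_1)_{ij}^2\\
&\le12\tr(\bm Y_u^{2p-2}\bm V_1^2)\le24\tr(\bm P^{p-1}\bm V_1^2).
\end{align*}
Since $\bm V_0^2+\bm V_1^2=\bm P$, we also have $\chi(0)\le\varphi(0)$.

Finally, $\bm V_0^2+\kappa^2\bm V_1^2$ is the average of $\bm Y_\kappa^2$ and $\bm Y_{-\kappa}^2$. Convexity and \eqref{eq:V1} yield
\[\tr(\bm V_0^2+\kappa^2\bm V_1^2)^p\le\frac{\chi(\kappa)+\chi(-\kappa)}2\le\varphi(0)+\frac{192\kappa^2\beta^2}{p-1}\,\delta\le\varphi(0)+\delta,\]
as required. \hfill$\diamond$

\medskip
Let $\mathcal T$ be the noise operator that multiplies the Fourier coefficient of $\bm w^S$ by $\beta^{|S|}$. It is an averaging operator.

\begin{lemma}\label{lem:tensor}
Let $p,\kappa,\beta$ be as in Lemma~\ref{lem:two}, and let $\bm U:\{\pm1\}^\rho\to\S^R_+$. There is a matrix $\bm F$, with row blocks $\bm F_S$ of height $R$ for $S\subseteq[\rho]$, such that $\tr(\bm F\bm F^\top)^p\le\E\tr\bm U^p$ and
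\[\mathcal T\bm U(\bm w)=\bm V(\bm w)\bm V(\bm w)^\top,\qquad\bm V(\bm w):=\sum_S\kappa^{-|S|}\bm w^S\bm F_S.\]
\end{lemma}
\noindent\textit{Proof.} We use induction on $\rho$, for all $R$ at once. For $\rho=0$, take $\bm F=\bm U^{1/2}$. Otherwise, write $\bm U(\bm w',\pm1)=\bm P\pm\bm Q$ for each $\bm w'\in\{\pm1\}^{\rho-1}$, and define
\[\bm U'(\bm w'):=\begin{pmatrix}\bm V_0\\\kappa\bm V_1\end{pmatrix}\begin{pmatrix}\bm V_0\\\kappa\bm V_1\end{pmatrix}^{\!\top}\in\S_+^{2R}.\]
Its nonzero eigenvalues are those of $\bm V_0^2+\kappa^2\bm V_1^2$. By Lemma~\ref{lem:two}, $\E\tr(\bm U')^p\le\E\tr\bm U^p$.

With $\bm J=(\bm I,\ w_\rho\bm I/\kappa)$, we have $\bm J\bm U'\bm J^\top=\bm P+\beta w_\rho\bm Q$. Hence $\mathcal T\bm U=\bm J(\mathcal T\bm U')\bm J^\top$. Apply the induction hypothesis to $\bm U'$, and split each resulting block into $\bm F_S$ and $\bm F_{S\cup\{\rho\}}$. \hfill$\diamond$

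\medskip
We now prove the proposition. Write $M(\bm a,\omega)=\tr(\bm U_{\bm a}\bm L_\omega)$. We first rescale the factors, in the spirit of \cite{BDP}. Take $\bar{\bm U}$ from Lemma~\ref{lem:design}. Replace $\bm U_{\bm a}$ by $R^{-1}\sqrt{\bar{\bm U}^\dagger}\,\bm U_{\bm a}\sqrt{\bar{\bm U}^\dagger}$ and $\bm L_\omega$ by $R\sqrt{\bar{\bm U}}\bm L_\omega\sqrt{\bar{\bm U}}$. This preserves $M$ and gives
\[\tr\bm U_{\bm a}\le1,\qquad\|\bm L_\omega\|_F\le\tr\bm L_\omega\le R\max M.\]

Let $\bm U(\bm w):=\E_{\bm u\sim\mu}\bm U_{\bm u\circ\bm w}$. Comparing Fourier coefficients shows that
\begin{equation}\label{eq:trunc}
\E_{\bm a}[D(\bm a\circ\bm c)\bm U_{\bm a}]=(\mathcal T\bm U)_{\le2q}(\bm c),
\end{equation}
where the subscript denotes truncation to degree $2q$.

Apply Lemma~\ref{lem:tensor} with $\kappa=4$ and $p=\ell/(\ell-1)$. Then $\tr(\bm F\bm F^\top)^p\le1$, and $\|\bm V(\bm w)\|_F^2=\tr\mathcal T\bm U(\bm w)\le1$. For $j>q$, H\"older's inequality on the principal submatrix indexed by the sets of size $j$ gives
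\[\sum_{|S|=j}\|\bm F_S\|_F^2\le\Big(R\binom\rho j\Big)^{1/\ell}\le R\,2^j,\]
because $\binom\rho j\le(e\rho/q)^j\le2^{\ell j}$.

Split $\bm V=\bm V_{\rm lo}+\bm V_{\rm hi}$ into degrees at most $q$ and above $q$. Bonami's inequality \cite[Chapter 9]{OD} states that $(\E f^4)^{1/2}\le\sum_S3^{|S|}\hat f(S)^2$ for real functions $f$ on the cube. Apply it to each entry and use the triangle inequality. This gives
\[\E\|\bm V_{\rm hi}\|_F^2\le\big(\E\|\bm V_{\rm hi}\|_F^4\big)^{1/2}\le R\sum_{j>q}(3/8)^j\le R\,2^{-q}\le1.\]

Consider the matrix polynomial $\bm\Gamma:=(\mathcal T\bm U)_{\le2q}-\bm V_{\rm lo}\bm V_{\rm lo}^\top$. It is the truncation to degree $2q$ of
\[\bm V\bm V_{\rm hi}^\top+\bm V_{\rm hi}\bm V^\top-\bm V_{\rm hi}\bm V_{\rm hi}^\top.\]
Truncation is an orthogonal projection, so $(\E\|\bm\Gamma\|_F^2)^{1/2}\le3\sqrt{R2^{-q}}$ under the uniform distribution. Since $\|\bm\Gamma\|_F^2$ has degree at most $4q$, the same bound holds for $\bm\Gamma(\bm c)$.

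By \eqref{eq:trunc} and $\tr(\bm V_{\rm lo}\bm V_{\rm lo}^\top\bm L_\omega)\ge0$, we conclude that
\[\E[D(\bm a\circ\bm c)M(\bm a,\omega)]\ge\E_\omega\tr(\bm\Gamma(\bm c)\bm L_\omega)\ge-3R^{3/2}2^{-q/2}\max M.\]
This completes the proof. \qed

\end{document}
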